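# Fixed Kaczmarz cycles of linear length attain the randomized rate up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** On some matrices the cyclic Kaczmarz algorithm is slower than the randomized one by a factor of order $m^2$, however the $m$ rows are ordered. We show that repeating a fixed fraction of the rows reduces this loss to a constant. For a consistent system with unit rows, any prescribed ordering and any $\varepsilon=k/m\le1$, we construct a fixed tail of $k$ rows. A sweep followed by the tail removes at least the fraction $c\varepsilon^2\lambda/(1+\varepsilon\lambda)$ of the squared error, where $\lambda$ is the squared smallest nonzero singular value and $c$ is an absolute constant. The order $\varepsilon^2$ is optimal. The bound extends to block and greedy block sweeps over any row partition, with $c$ depending on the size and conditioning of the blocks. We deduce that every matrix of rank $r$ has a cycle of $2r$ row projections that attains, up to an absolute constant, the rate bound of the randomized algorithm with optimal sampling probabilities. The cycles depend on the matrix but not on the right-hand side. They are computed offline, at a polynomial cost higher than that of one direct solve.

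**Keywords:** linear system; Kaczmarz method; greedy block Kaczmarz method; row partition; barrier method

**Mathematics Subject Classification:** 65F10, 65F20, 15A45

## 1. Introduction

We are concerned with the least-norm solution $x_*=A^\dagger b$ of a consistent linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has no zero rows. Scaling an equation does not change its hyperplane, so we assume throughout that the rows $a_1^T,\dots,a_m^T$ have unit length. A step of the Kaczmarz algorithm [6] with working row $i$ is

$$x\leftarrow x+(b^{(i)}-a_i^Tx)\,a_i .\tag{1.2}$$

Let $\lambda=\sigma_{\min}^2(A)$ and $\Lambda=\sigma_{\max}^2(A)$, where $\sigma_{\min}$ is the smallest nonzero singular value.

The speed of (1.2) depends on how the working rows are chosen. Strohmer and Vershynin [12] show that $m$ independent random steps multiply the expected squared error by at most $\exp(-\lambda)$. Li and Sun [7] obtain a comparable bound, for linearly independent rows, when a new random permutation is drawn in every sweep. Greedy rules [1] and their block versions [4, 9, 14] have guarantees of the same type, but they inspect the whole residual at each step.

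Zhang, Yin and Jiang [17] avoid that inspection in their variant of the greedy block Kaczmarz (VGBK) algorithm. They fix a row partition, visit its blocks cyclically, and apply the greedy rule only inside the working block. Their convergence factor involves the share of the current error that lies in the row space of this block, a quantity with no a priori lower bound. They leave the choice of the partition as a problem for future work. Behind this problem lies a basic question: *can a short cycle, fixed before the iteration starts, retain the rate of randomized selection?*

For cycles that use each row once, the answer is no. Oswald and Zhou [10] prove that some ordering removes a fraction of order $\lambda/\Lambda^2$ of the squared error per sweep, and Yu and Diakonikolas [16] give refined bounds for a given ordering. However, $\Lambda$ can be of order $m$, and Sun and Ye [13] exhibit matrices on which every ordering loses a factor of order $m^2$. Symmetric sweeps suffer the same loss [15]. Sun and Ye ask whether any deterministic rule comes close to the randomized one.

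In this work we show that the answer becomes yes once rows may be repeated.

- Any prescribed sweep can be completed by a fixed tail of $k\le m$ rows so that, for $\lambda\le1$, each cycle removes a fraction of order $(k/m)^2\lambda$ of the squared error (Theorem 2). The bound contains neither $\Lambda$ nor a logarithm of the dimension. For block sweeps, including VGBK, it has one more factor, determined by the individual blocks.
- Every matrix of rank $r$ has a cycle of only $2r$ rows whose repetition halves the worst-case squared error as quickly as any fixed sequence of rows, up to an absolute constant (Theorem 3 and Corollary 1). In particular, this cycle attains the Strohmer–Vershynin rate, up to a constant, for all initial errors at once.
- The order $(k/m)^2$ cannot be improved (Theorem 4, for $k\le m/20$).

This answers the question of Sun and Ye for linear systems when the order may depend on the matrix and the cost of finding it is not charged. The second result can be viewed as a counterpart, for products of projections, of the linear-size sparsification of sums by Batson, Spielman and Srivastava [2]. We use their barrier potential together with a determinant bound of Pedra and Salmhofer [11].

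We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the 2-norm, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. The rows indexed by $\tau$ form the submatrix $A_\tau$. The initial guess lies in $\mathcal R=\operatorname{range}(A^T)$, and hence so does every error $e=x-x_*$. All $n\times n$ matrices are regarded as operators on $\mathcal R$, whose dimension is $r$. Thus $H=A^TA$ is positive definite with smallest eigenvalue $\lambda$.

Section 2 reviews the underlying algorithms. Section 3 constructs the tail and proves the convergence theorem. Section 4 contains the optimality results, and Section 5 concludes.

## 2. The cyclic, randomized and greedy block Kaczmarz algorithms

### 2.1. The cyclic and randomized algorithms

The following known bounds serve as benchmarks.

**Theorem 1** ([12] and [10, Theorem 4]). *If the rows in (1.2) are drawn independently and uniformly, each step multiplies the expected squared error by at most $1-\lambda/m$. Moreover, there is an ordering for which each cyclic sweep multiplies the squared error by at most $1-\lambda/(1+33\Lambda)^2$.*

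To compare algorithms on individual errors, we define $\mathcal K(X)=X(I+X)^{-1}$ for $X\succeq0$. Completing the square gives

$$e^T\mathcal K(X)e=\min_d\left\{\|d\|^2+(e-d)^TX(e-d)\right\}.\tag{2.1}$$

Hence $\mathcal K$ is monotone and concave, $\mathcal K(X)\preceq X$, and $\mathcal K(\gamma X)\succeq\gamma\mathcal K(X)$ for $0\le\gamma\le1$. A form of this kind also appears in the analysis of random permutations in [7]. It limits what any list of projections can achieve.

**Lemma 1.** *Let $Q_1,\dots,Q_N$ be orthogonal projectors and $M=(I-Q_N)\cdots(I-Q_1)$. Then*

$$I-M^TM\preceq4\,\mathcal K(Q_1+\dots+Q_N).$$

*Proof.* Fix $e$, and let $z_t\in\operatorname{range}(Q_t)$ be the vector subtracted at step $t$. Put $z=\sum_tz_t=e-Me$ and $D=\sum_t\|z_t\|^2=\|e\|^2-\|Me\|^2$. For every $d$,

$$\frac{D+\|z\|^2}{2}=e^Tz=d^Tz+\sum_t\big(Q_t(e-d)\big)^Tz_t\le\Big(\|d\|^2+\sum_t\|Q_t(e-d)\|^2\Big)^{1/2}\big(\|z\|^2+D\big)^{1/2}.$$

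Therefore $D\le4\big(\|d\|^2+\sum_t\|Q_t(e-d)\|^2\big)$, and (2.1) gives the result. □

### 2.2. Sweeps over a row partition

Let $\tau_1,\dots,\tau_s$ be an ordered partition of $[m]$. A *sweep* takes the error $e=e_0$ to $e'=e_s$ through steps

$$e_j=e_{j-1}-A_{\tau_j}^Ty_j,\qquad j=1,\dots,s.\tag{2.2}$$

The coefficients $y_j$ may depend on the iterate in any way. Let $w_j=A_{\tau_j}e_{j-1}$ be the residual met at the $j$th block, and assemble the $y_j$ and $w_j$ into vectors $y,w\in\mathbb R^m$. For $0<\theta\le1$, we call the sweep *$\theta$-efficient* if

$$\|e\|^2-\|e'\|^2\ge\theta\left(\|y\|^2+\|w\|^2\right).\tag{2.3}$$

The classical sweep has singleton blocks and $y=w$, so it is $\frac12$-efficient.

The block Kaczmarz step subtracts $A_{\tau_j}^\dagger w_j$. The VGBK step [17] with parameter $\alpha\in(0,1]$ forms a vector $c$ from $w_j$ by keeping the entries whose squares are at least $\alpha\|w_j\|_\infty^2$ and setting the others to zero. It then puts

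$$e_j=e_{j-1}-\frac{\|c\|^2}{\|A_{\tau_j}^Tc\|^2}A_{\tau_j}^Tc .\tag{2.4}$$

The step is skipped if $w_j=0$.

**Lemma 2.** *Suppose that $|\tau_j|\le\beta$, $\sigma_{\min}(A_{\tau_j})\ge\sigma_->0$ and $\sigma_{\max}(A_{\tau_j})\le\sigma_+$ for all $j$. Then block Kaczmarz sweeps and VGBK sweeps are $\theta$-efficient with, respectively,*

$$\theta^{-1}=\sigma_-^{-2}+\sigma_+^2\qquad\text{and}\qquad\theta^{-1}=\sigma_-^{-2}+\big(1+\alpha(\beta-1)\big)\sigma_+^2 .$$

*Proof.* Both steps are orthogonal projections, so $D_j=\|e_{j-1}\|^2-\|e_j\|^2$ equals $\|A_{\tau_j}^Ty_j\|^2$. Taking $y_j$ of least norm gives $\|y_j\|^2\le\sigma_-^{-2}D_j$. For the block step, $D_j=\|A_{\tau_j}^\dagger w_j\|^2\ge\|w_j\|^2/\sigma_+^2$. For (2.4), $D_j=\|c\|^4/\|A_{\tau_j}^Tc\|^2\ge\|c\|^2/\sigma_+^2$. Each discarded entry has square at most $\alpha\|c\|^2$, so $\|w_j\|^2\le(1+\alpha(\beta-1))\|c\|^2$. Summing over $j$ proves (2.3). □

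**Remark 1.** The numbers $\sigma_\pm^2$ play the role of the paving bounds of Needell and Tropp [8]. They describe the blocks one at a time and say nothing about how different blocks interact. That interaction is what slows a cyclic sweep: in the example of [13], one has $\sigma_-=\sigma_+=1$.

## 3. A Kaczmarz cycle with a fixed tail

The idea is that a sweep can be very slow only in a small number of directions. We locate these directions in advance and select additional rows that damp them. The greedy search is thus carried out once, before the iteration begins.

Let $j(i)$ be the index of the block containing row $i$. Define $U\in\mathbb R^{m\times m}$, $W$ and $B$ by

$$U_{iu}=\begin{cases}a_i^Ta_u,&j(u)\ge j(i),\\0,&\text{otherwise},\end{cases}\qquad W=I+UU^T,\qquad B=A^TW^{-1}A.\tag{3.1}$$

The operator $B$ is positive definite on $\mathcal R$. By (2.2), every sweep satisfies $Ae'=w-Uy$. Since $W^{-1/2}[\,I,\,-U\,]$ has orthonormal rows,

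$$e'^TBe'\le\|y\|^2+\|w\|^2.\tag{3.2}$$

So $B$ records the progress that an efficient sweep must have made. Algorithm 1 adds rows until the recorded progress is adequate in every direction.

**Algorithm 1** Selection of the tail

> **Input:** $A$, an ordered partition $\tau_1,\dots,\tau_s$ and $k\in[m]$
>
> **Output:** row indices $i_1,\dots,i_k$
>
> 1. Set $\varepsilon=k/m$, $K=\mathcal K(\varepsilon H)$, $\Phi=100m$ and $M_0=I$. Form $B$ by (3.1).
> 2. **for** $t=0,\dots,k-1$ **do**
> 3. Compute $C_t=K^{-1/2}(B+I-M_t^TM_t)K^{-1/2}$.
> 4. Find the unique $\ell_t<\lambda_{\min}(C_t)$ for which $R_t=(C_t-\ell_tI)^{-1}$ has trace $\Phi$.
> 5. Choose $i_{t+1}\in[m]$ maximizing $\|a_i^TM_tK^{-1/2}R_t\|$.
> 6. Set $M_{t+1}=(I-a_{i_{t+1}}a_{i_{t+1}}^T)M_t$.
> 7. **end for**

Step 5 is a maximal residual rule applied to a family of test errors, namely the columns of $M_tK^{-1/2}R_t$. The selected indices need not be distinct. A *cycle* consists of a sweep followed by the steps (1.2) with rows $i_1,\dots,i_k$.

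**Theorem 2.** *Let (1.1) be consistent with unit rows, let $\tau_1,\dots,\tau_s$ be any ordered partition, and let $k\in[m]$ and $\varepsilon=k/m$. If a $\theta$-efficient sweep followed by the tail of Algorithm 1 takes the error $e\in\mathcal R$ to $e^+$, then*

$$\|e^+\|^2\le\|e\|^2-\frac{\theta\varepsilon}{2002}\,e^T\mathcal K(\varepsilon H)e\le\left(1-\frac{\theta}{2002}\cdot\frac{\varepsilon^2\lambda}{1+\varepsilon\lambda}\right)\|e\|^2.\tag{3.3}$$

*In particular, repeated cycles converge linearly to $x_*$. One may take $\theta=\frac12$ for classical sweeps, and $\theta$ as in Lemma 2 for block Kaczmarz and VGBK sweeps.*

In the barrier argument of [2], the candidate vectors form a fixed isotropic family. Here they change with every choice, and we have no useful bound on an individual denominator in the Sherman–Morrison formula. We bound the product of these denominators instead, by means of two lemmas. The first is a case of the chronological Gram bound of Pedra and Salmhofer [11], and we include the argument for completeness.

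**Lemma 3.** *Every minor of $U$ has absolute value at most one.*

*Proof.* Choose $p$ rows and $p$ columns of $U$. In the exterior algebra of $\mathbb R^n$, the wedge product with a unit vector $a$ and its adjoint, the contraction $\iota_a$, have norm at most one. Start with the scalar $1$ and run through $j=s,\dots,1$. At stage $j$, first wedge with $a_u$ for each chosen column $u\in\tau_j$, and then contract with $a_i$ for each chosen row $i\in\tau_j$. The result is a scalar of absolute value at most one.

Let $Z:\mathbb R^p\to\mathbb R^n$ send the standard basis vectors $f_u$, indexed by the chosen columns, to $a_u$. The induced map of exterior algebras intertwines $f_u\wedge$ with $a_u\wedge$, and $\iota_{Z^Ta_i}$ with $\iota_{a_i}$. The corresponding operations over $\mathbb R^p$ therefore produce the same scalar.

When row $i$ is contracted, only vectors $f_u$ with $j(u)\ge j(i)$ are present. So $Z^Ta_i$ may be replaced by the row $\xi_i$ of the chosen submatrix. The contraction $\iota_{\xi_i}$ anticommutes with every later wedge $f_u\wedge$, because $\xi_i^Tf_u=0$ for those $u$. Moving all contractions to the end shows that the scalar equals the minor up to sign. □

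**Lemma 4.** *For $0<\sigma\le1$,*

$$\det(I+\sigma HB^{-1})\le\exp(3m\sqrt\sigma).\tag{3.4}$$

*If $M$ is any product of $k=\varepsilon m\le m$ factors of the form $I-a_ia_i^T$, then*

$$\det(B+I-M^TM)\le(109/\varepsilon)^k\det B.\tag{3.5}$$

*Proof.* The matrix $W^{-1/2}AB^{-1}A^TW^{-1/2}$ is an orthogonal projector, so $AB^{-1}A^T\preceq W$. By the Cauchy–Binet formula, the coefficient of $\sigma^p$ in $\det(I+\sigma YY^T)$ is the sum of the squared $p\times p$ minors of $Y$. Lemma 3 now gives

$$\det(I+\sigma HB^{-1})\le\det(I+\sigma W)\le(1+\sigma)^m\sum_p\binom mp^2\sigma^p\le(1+\sigma)^m(1+\sqrt\sigma)^{2m},$$

which implies (3.4).

Let $E\in\{0,1\}^{k\times m}$ select the rows used in $M$. By Lemma 1, $I-M^TM\preceq4A^TE^TEA$. Recall that $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$. Hence

$$\frac{\det(B+I-M^TM)}{\det B}\le\det(I+4EWE^T)\le\det(I+4EE^T)\,\det\big(I+4(EU)(EU)^T\big).$$

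The first factor is at most $5^k$, since $\operatorname{tr}EE^T=k$. Each minor of $EU$ is zero or, up to sign, a minor of $U$. The second factor is therefore at most

$$4^k\sum_p\binom kp\binom mp=4^k\binom{m+k}{k}\le4^k\frac{(2m)^k}{k!}\le4^k\left(\frac{5.44}{\varepsilon}\right)^k.$$

This proves (3.5). □

*Proof of Theorem 2.* Define $C_k$ and $\ell_k$ by Steps 3 and 4, and put $\eta=\varepsilon/1000$. The main task is to show that $\ell_k>\eta$.

Write $u_{t,i}=K^{-1/2}M_t^Ta_i$, and let $u_t=u_{t,i_{t+1}}$ be the selected vector. Then $C_{t+1}=C_t+u_tu_t^T$, so $\ell_t$ is nondecreasing in $t$.

*The initial barrier.* Since $K\preceq\varepsilon H$, inequality (3.4) with $\sigma=\eta\varepsilon$ yields

$$\log\det(I+\eta C_0^{-1})\le\frac{3k}{\sqrt{1000}}\le\frac k{10}=\eta\Phi.\tag{3.6}$$

Applying $x/(1+x)\le\log(1+x)$ to the eigenvalues of $\eta C_0^{-1}$, we get $\operatorname{tr}(C_0+\eta I)^{-1}\le\Phi$. Thus $\ell_0\ge-\eta$. Suppose, for a contradiction, that $\ell_k\le\eta$. Then $|\ell_t|\le\eta$ for all $t$.

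*A useful row always exists.* Fix $v\in\mathcal R$. Write $d=v-M_tv=\sum_{l\le t}\rho_la_{i_l}$, where $\rho_l=a_{i_l}^TM_{l-1}v$. We have $\sum_l\rho_l^2=\|v\|^2-\|M_tv\|^2$, and so

$$\|d\|^2=\sum_{l\le t}\rho_l^2-2d^TM_tv\le2\sum_{l\le t}\rho_l^2+\sum_{l\le t}(a_{i_l}^TM_tv)^2.$$

Using this $d$ in (2.1) gives

$$v^TKv\le2v^T(I-M_t^TM_t)v+\sum_{i=1}^m\omega_i(a_i^TM_tv)^2,\qquad\omega_i=\varepsilon+|\{l\le t:i_l=i\}|.$$

Consequently $I-2C_t\preceq\sum_i\omega_iu_{t,i}u_{t,i}^T$, where $\sum_i\omega_i=k+t\le2k$. Take the trace against $R_t^2$. By the choice in Step 5,

$$2k\|R_tu_t\|^2\ge(1-2\ell_t)\operatorname{tr}R_t^2-2\Phi\ge0.978\operatorname{tr}R_t^2.\tag{3.7}$$

The last step uses $\ell_t\le10^{-3}$ and $\Phi^2\le r\operatorname{tr}R_t^2$, which gives $\Phi\le\operatorname{tr}R_t^2/100$.

*The advance of the barrier.* Put $\gamma_t=u_t^TR_tu_t$ and $\widetilde R=(C_{t+1}-\ell_tI)^{-1}$. Then $0\prec\widetilde R\preceq R_t$, and the Sherman–Morrison formula gives

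$$\operatorname{tr}\widetilde R=\Phi-2\delta\operatorname{tr}R_t^2,\qquad\text{where}\quad\delta=\frac{\|R_tu_t\|^2}{2(1+\gamma_t)\operatorname{tr}R_t^2}.$$

Since $\|R_tu_t\|^2\le\gamma_t\|R_t\|$, we have $\delta\|R_t\|\le\frac12$. Hence $\ell_t+\delta<\lambda_{\min}(C_{t+1})$, and each eigenvalue $\zeta$ of $\widetilde R$ satisfies $\zeta/(1-\delta\zeta)\le\zeta+2\delta\zeta^2$. It follows that

$$\operatorname{tr}\big(C_{t+1}-(\ell_t+\delta)I\big)^{-1}\le\operatorname{tr}\widetilde R+2\delta\operatorname{tr}\widetilde R^2\le\Phi.$$

Together with (3.7), this shows that

$$\ell_{t+1}-\ell_t\ge\delta\ge\frac{0.2445}{k(1+\gamma_t)}.\tag{3.8}$$

*The product of the denominators.* Define

$$F_t=\max_{\ell<\lambda_{\min}(C_t)}\big\{\log\det(C_t-\ell I)+\Phi\ell\big\}.$$

The function in braces is concave and its derivative vanishes at $\ell_t$, so the maximum is attained there. Testing $\ell=\ell_t$ in $F_{t+1}$ gives $F_{t+1}\ge F_t+\log(1+\gamma_t)$. Testing $\ell=0$ gives $F_0\ge\log\det C_0$.

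We also have $F_k\le\log\det C_k+k/10$. If $\ell_k\ge0$, this follows from $\Phi\ell_k\le\Phi\eta$. If $\ell_k<0$, it follows from $F_k\le\log\det(C_k+\eta I)$, $C_k\succeq C_0$ and (3.6). Thus (3.5) yields

$$\sum_{t<k}\log(1+\gamma_t)\le\log\frac{\det C_k}{\det C_0}+\frac k{10}\le k\log\frac{121}{\varepsilon}.$$

Summing (3.8) and using the arithmetic–geometric mean inequality, we obtain

$$\ell_k-\ell_0\ge\frac{0.2445\,\varepsilon}{121}>2\eta,$$

a contradiction. Hence $\ell_k>\eta$ and $C_k\succ\eta I$, so that

$$\varepsilon K\preceq1000\,(B+I-M_k^TM_k).\tag{3.9}$$

*Return to the initial error.* Let $e'$ be the error after the sweep. Put $S=\|y\|^2+\|w\|^2$ and $D=\|e'\|^2-\|e^+\|^2$. By (3.2) and (3.9),

$$\varepsilon\,e'^TKe'\le1000(S+D).\tag{3.10}$$

Choose $d$ attaining the minimum in (2.1) for $e'$, so that $e'^TKe'=\|d\|^2+\varepsilon\|z\|^2$ with $z=A(e'-d)$. Let $d_j=e_j-(e'-d)$ for $0\le j\le s$. Then $d_s=d$, $d_j=d_{j-1}-A_{\tau_j}^Ty_j$ and $A_{\tau_j}d_{j-1}=w_j-z_{\tau_j}$. Therefore

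$$\|d_{j-1}\|^2-\|d_j\|^2\le2y_j^T(w_j-z_{\tau_j}).$$

Summing over $j$ gives $\|d_0\|^2\le\|d\|^2+S+\|y\|^2/\varepsilon+\varepsilon\|z\|^2$. Since $A(e-d_0)=z$, formula (2.1) implies

$$e^TKe\le\|d_0\|^2+\varepsilon\|z\|^2\le2e'^TKe'+2S/\varepsilon.$$

By (3.10), $\varepsilon\,e^TKe\le2002(S+D)$. Finally, (2.3) gives $\|e\|^2-\|e^+\|^2\ge\theta S+D\ge\theta(S+D)$, and (3.3) follows. □

**Remark 2.** Let $G$ be positive definite of order $m$ with unit diagonal, and write $G=AA^T$. A Gauss–Seidel relaxation for $G$ is a step (1.2) for $A$, with the error measured in the energy norm. By Theorem 2, any Gauss–Seidel sweep can be followed by $k=\varepsilon m$ fixed relaxations so that the squared energy error is multiplied by at most $1-\varepsilon^2\lambda_{\min}(G)/8008$. Running this cycle forward and backward gives a symmetric preconditioner, as in [3]. The preconditioned system has condition number at most $8008/(\varepsilon^2\lambda_{\min}(G))$, regardless of $\lambda_{\max}(G)$.

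We close this section with the cost. During the iteration, the tail requires $k$ stored indices and $k$ row projections per cycle. Algorithm 1 requires $O(m^2n+m^3+kmr^2)$ operations, apart from $O(k)$ symmetric eigenvalue problems of order $r$ and $k$ scalar equations. It is therefore not intended as a faster way to solve a single system. Table 1 compares the resulting guarantees.

**Table 1.** Guaranteed fraction of the squared error removed, up to absolute constants, for unit rows and $\lambda\le1$.

| Row selection | Fixed cycle | Projections | Fraction removed |
|---|---|---|---|
| Any ordering [10] | Yes | $m$ | $\lambda/(\Lambda\log 2m)^2$ |
| Best ordering [10] | Yes | $m$ | $\lambda/\Lambda^2$ |
| Independent sampling [12] | No | $m$ | $\lambda$ in expectation |
| Fresh permutations, $r=m$ [7] | No | $m$ | $\lambda$ in expectation |
| Any ordering with a tail (Theorem 2) | Yes | $m+k$ | $(k/m)^2\lambda$ |
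| Selected rows (Corollary 1) | Yes | $2r$ | $r\lambda/m$ |

## 4. Optimality of fixed cycles

In Section 4.1 the sweep itself is also chosen, which gives cycles that are optimal up to a constant for each matrix. In Section 4.2 we show that the dependence on $k$ in Theorem 2 is sharp. We have not tried to optimize the constants.

### 4.1. Choice of the rows

We allow projections $e\mapsto(I-uu^T)e$ along general unit vectors $u\in\mathcal R$. For $u=a_i$, this is the step (1.2). For $u=A_\tau^Tc$, it is the pseudoinverse-free block step $x\leftarrow x+c^T(b_\tau-A_\tau x)A_\tau^Tc$ of [4, 17], with the vector $c$ fixed in advance.

**Theorem 3.** *Let $\mathcal U\subset\mathcal R$ be a finite set of unit vectors with probabilities $p_u$, and let $H_p=\sum_up_uuu^T$. For every integer $N\ge2r$, there are $u_1,\dots,u_N\in\mathcal U$ such that $M=(I-u_Nu_N^T)\cdots(I-u_1u_1^T)$ satisfies*

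$$I-M^TM\succeq10^{-7}\,\mathcal K(NH_p).$$

*Proof.* Discard the vectors of probability zero and restrict to the span of the others. We may then assume that $H_p$ is positive definite. If $r=1$, one projection gives $M=0$, so let $r\ge2$. Put $k=\lfloor N/4\rfloor$ and $N'=N-k$. Then $N'\ge3N/4$ and $k/N'\ge1/6$.

We first choose $N'$ vectors by the lower barrier argument of [2]. The vectors $v_u=H_p^{-1/2}u$ satisfy $\sum_up_uv_uv_u^T=I$. Suppose that $X\succ\ell I$ and that $R=(X-\ell I)^{-1}$ has trace at most $4$. With $\delta=1/5$, the matrix $R'=(X-(\ell+\delta)I)^{-1}$ is positive definite and equals $R+\delta RR'$. Put $D=\operatorname{tr}R'-\operatorname{tr}R=\delta\operatorname{tr}(RR')$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}R'^2=\operatorname{tr}(RR')+\delta\operatorname{tr}(RR'^2)\ge\frac D\delta+\frac{D^2}{\delta\operatorname{tr}R}\ge D(5+D)\ge D(1+\operatorname{tr}R').$$

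Averaging with the weights $p_u$ shows that some $v=v_u$ has $\|R'v\|^2\ge D(1+v^TR'v)$. By the Sherman–Morrison formula, the pair $(X+vv^T,\ell+\delta)$ again satisfies our supposition.

Start from $X=0$ and $\ell=-r/4$. After $N'$ steps we have vectors with

$$\sum_{t\le N'}u_tu_t^T\succeq\left(\frac{N'}5-\frac r4\right)H_p\succeq\frac N{40}H_p.$$

Now apply Theorem 2 to the matrix with these $N'$ rows, using the classical sweep and a tail of length $k$. The resulting cycle has length $N$, and

$$I-M^TM\succeq\frac1{6\cdot4004}\,\mathcal K\Big(\frac N{240}H_p\Big)\succeq\frac{\mathcal K(NH_p)}{6\cdot4004\cdot240}\succeq10^{-7}\mathcal K(NH_p).\qquad\square$$

Following Dai, Soltanalian and Pelckmans [5], let

$$\lambda_*=\max_p\lambda_{\min}\Big(\sum_ip_ia_ia_i^T\Big),$$

where $p$ ranges over probability vectors. Then $1-\lambda_*$ is the Strohmer–Vershynin factor for the best sampling probabilities. In particular, $\lambda_*\ge\sigma_{\min}^2(\hat A)/\|\hat A\|_F^2$ for every matrix $\hat A$ obtained from $A$ by a nonzero scaling of its rows.

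**Corollary 1.** *Let $A$ have unit rows and rank $r$.*

(i) *Some cycle of $2r$ rows satisfies $\|M\|^2\le1-\frac23\cdot10^{-7}r\lambda_*$. Its repetition halves the squared norm of every error within $O(1/\lambda_*)$ projections. Every fixed list of rows that does so has length at least $1/(8\lambda_*)$.*

(ii) *Let $\widetilde M$ be the error operator of a random list of block Kaczmarz steps of bounded length, chosen independently of the initial error. Suppose that the expected total size of its blocks is at most an integer $N\ge2r$. Then some fixed list of $N$ pseudoinverse-free steps, each on a block that can occur in the random list, satisfies*

$$\|e\|^2-\|Me\|^2\ge\tfrac14\cdot10^{-7}\;\mathbb E\big(\|e\|^2-\|\widetilde Me\|^2\big)\qquad\text{for all }e\in\mathcal R.$$

*Proof.* For (i), apply Theorem 3 with the optimal probabilities and $N=2r$, noting that $r\lambda_*\le1$. Conversely, Lemma 1 gives $1-\|M\|^2\le4N\lambda_*$ for every list of $N$ rows.

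For (ii), let $X$ be the expected sum of the projectors $A_\tau^\dagger A_\tau$ in the random list. We may assume that $X\ne0$. Expanding each projector in an orthonormal basis of its range writes $X/\operatorname{tr}X$ in the form $H_p$. Since $\operatorname{tr}X\le N$, Theorem 3 gives $I-M^TM\succeq10^{-7}\mathcal K(X)$. Lemma 1 and the concavity of $\mathcal K$ give $\mathbb E(I-\widetilde M^T\widetilde M)\preceq4\mathcal K(X)$. □

A cycle with fewer than $r$ rows leaves some nonzero error unchanged. The period in (i) is therefore within a factor of two of the smallest possible.

### 4.2. Choice of $k$

We use the matrices of Sun and Ye [13]. For $0<\mu\le\frac12$, let $g_1,\dots,g_\nu$ be unit vectors with Gram matrix $\mu I+(1-\mu)\mathbf 1\mathbf 1^T$.

**Theorem 4.** *Let $1\le k\le m/20$ and $\varepsilon=k/m$.*

(i) *Let $\nu=m$ and let $A$ have rows $g_1,\dots,g_m$, so that $\lambda=\mu$. Then every list of $m+k$ rows satisfies $\|M\|^2\ge1-6000\,\varepsilon^2\lambda$.*

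(ii) *Let $m=2\nu$ and let $A$ have rows $g_1,\dots,g_\nu,g_\nu,\dots,g_1$, so that $\lambda=2\mu$. Then the classical sweep in this order, followed by any tail of $k$ rows, satisfies $\|M^N\|\ge1-6000\,N\varepsilon^2\lambda$ for all $N\ge1$.*

*Proof.* An error $e\in\mathcal R$ is determined by its residual $(g_i^Te)_{i\le\nu}$, which can be prescribed freely. If the entries of the residual sum to zero, its norm is $\sqrt\mu\,\|e\|$.

Consider $q\ge4$ of the vectors $g_i$, relabeled $1,\dots,q$, and numbers $f_0,\dots,f_q$ with $f_0=f_q=0$. Suppose that the residual equals $f_j-\mu f_{j-1}$ for $1\le j\le q$ and vanishes elsewhere. Project along these $q$ vectors in order. By induction, the $j$th step has coefficient

$$f_j-\mu f_{j-1}-(1-\mu)f_{j-1}=f_j-f_{j-1}.$$

The coefficients sum to zero. Hence the residual again vanishes outside $\{1,\dots,q\}$ after the pass, and inside it has changed by

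$$f_j-\mu f_{j-1}\ \longmapsto\ (1-\mu)f_j.\tag{4.1}$$

Projections along other vectors $g_i$, made before or after this pass, have no effect.

Let $L=\operatorname{tridiag}(-1,2,-1)$ have order $q$. Its four smallest eigenvalues are at most $\kappa=(4\pi/(q+1))^2$. The span of their eigenvectors contains a vector $h\ne0$ with

$$h_1=h_q=0,\qquad\sum_jh_j=0,\qquad\|Lh\|\le\kappa\|h\|.$$

Set $h_0=h_{q+1}=0$.

(i) If the list omits a row, then $\|M\|=1$. Otherwise, at least $m-k$ rows occur exactly once, and at most $2k$ positions hold other rows. So the list contains $q$ consecutive positions occupied by rows that occur once, where

$$q+1\ge\frac{m-k}{2k+1}+1\ge\frac1{3\varepsilon}>5.$$

Apply (4.1) to these rows with $f=h$. The whole list reduces the squared error by $h^TLh\le\kappa\|h\|^2$. The final squared error is $(1-\mu)^2\|h\|^2/\mu\ge\|h\|^2/(4\mu)$. Therefore

$$1-\|M\|^2\le4\mu\kappa\le576\pi^2\varepsilon^2\lambda\le6000\,\varepsilon^2\lambda.$$

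(ii) The tail avoids $q$ consecutive vectors $g_i$, where $q+1\ge(\nu+1)/(k+1)\ge1/(4\varepsilon)\ge5$. Take $f_j=(h_j-\mu h_{j+1})/(1-\mu)$. The initial residual in (4.1) is then

$$(1-\mu)h+\frac{\mu}{1-\mu}Lh.$$

The forward half of the sweep turns it into $h_j-\mu h_{j+1}$. By the mirror image of (4.1), the backward half turns this into $(1-\mu)h$, which the tail leaves unchanged. Both $h$ and $Lh$ have zero sum, so

$$\|e-Me\|\le\frac{\mu\kappa}{(1-\mu)^2}\|Me\|\le512\pi^2\varepsilon^2\lambda\|e\|\le6000\,\varepsilon^2\lambda\|e\|.$$

Since $\|M\|\le1$, we have $\|e-M^Ne\|\le N\|e-Me\|$, and the assertion follows. □

**Remark 3.** Part (i) shows that rearranging the whole cycle cannot improve the order of the one-cycle bound (3.3). Part (ii) shows that, for a prescribed sweep, the loss persists over many cycles. For $\lambda\le1$, even $m$ and $k\le m/20$, the worst-case number of cycles needed to halve the error with the best tail is thus $\Theta\big(m^2/(k^2\lambda)\big)$.

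## 5. Conclusions

The factor $m^2$ that separates cyclic from randomized Kaczmarz iterations can be removed, for each matrix, by a fixed cycle of linear length. Any ordering can be kept and completed by a tail, and the guaranteed progress grows quadratically with the length of the tail, which is the optimal order. The same holds for the VGBK algorithm on any row partition, up to a factor determined by the individual blocks. If the sweep may also be chosen, twice the rank is a sufficient period.

Our constants are far from practical, and the selection is expensive. Finding a tail of the same quality at a cost close to that of a few sweeps remains open.

## Use of AI tools declaration

This article, including its proofs, was produced by an AI system.

## References

1. Z. Z. Bai, W. T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, *SIAM J. Sci. Comput.*, **40** (2018), A592–A606.
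2. J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.*, **41** (2012), 1704–1721.
3. Å. Björck, T. Elfving, Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations, *BIT*, **19** (1979), 145–163.
4. J. Q. Chen, Z. D. Huang, On a fast deterministic block Kaczmarz method for solving large-scale linear systems, *Numer. Algorithms*, **89** (2022), 1007–1029.
5. L. Dai, M. Soltanalian, K. Pelckmans, On the randomized Kaczmarz algorithm, *IEEE Signal Process. Lett.*, **21** (2014), 330–333.
6. S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, *Bull. Int. Acad. Pol. Sci. Lett. A*, **35** (1937), 355–357.
7. X. Li, R. Sun, Tight complexity of randomly permuted coordinate descent, *arXiv:2612.09654*, 2026.
8. D. Needell, J. A. Tropp, Paved with good intentions: Analysis of a randomized block Kaczmarz method, *Linear Algebra Appl.*, **441** (2014), 199–221.
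9. Y. Q. Niu, B. Zheng, A greedy block Kaczmarz algorithm for solving large-scale linear systems, *Appl. Math. Lett.*, **104** (2020), 106294.
10. P. Oswald, W. Zhou, Random reordering in SOR-type methods, *Numer. Math.*, **135** (2017), 1207–1220.
11. W. Pedra, M. Salmhofer, Determinant bounds and the Matsubara UV problem of many-fermion systems, *Comm. Math. Phys.*, **282** (2008), 797–818.
12. T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.*, **15** (2009), 262–278.
13. R. Sun, Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, *Math. Program.*, **185** (2021), 487–520.
14. A. Q. Xiao, J. F. Yin, N. Zheng, On fast greedy block Kaczmarz methods for solving large consistent linear systems, *Comput. Appl. Math.*, **42** (2023), 119.
15. P. Xiao, Z. Xiao, R. Sun, Understanding limitation of two symmetrized orders by worst-case complexity, *arXiv:1910.04366*, 2019.
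16. R. Yu, J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, *arXiv:2609.32034*, 2026.
17. K. Zhang, H. Y. Yin, X. L. Jiang, An efficient variant of the greedy block Kaczmarz algorithm for solving large linear systems, *AIMS Math.*, **9** (2024), 2473–2499.
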